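\documentclass[11pt,a4paper]{article}

\usepackage[comma]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\ARI}{{\rm ARI}}
\newcommand{\bN}{{\mathbf N}}
\newcommand{\bH}{{\mathbf H}}
\newcommand{\bx}{{\mathbf x}}
\newcommand{\by}{{\mathbf y}}
\newcommand{\bz}{{\mathbf z}}
\newcommand{\be}{{\mathbf e}}
\newcommand{\one}{{\mathbf 1}}

\title{The exact minimum of the adjusted Rand index\\ for given numbers of clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent The adjusted Rand index (ARI) is negative when two clusterings agree less than expected by chance. Chac\'on and Rastrojo gave a formula for its minimum over all pairs of clusterings with $r$ and $s$ clusters. We show that, for $2\le r\le s$, their formula is correct for only four pairs $(r,s)$, and we determine the true minimum for all pairs. With two exceptions, it is attained in an explicit finite family of contingency tables indexed by two integers. For $r=s$ it has a closed form. As both numbers of clusters grow, at any relative rate, it converges to $10-6\sqrt3\simeq-0.392$.
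\end{abstract}

\section{Introduction}

The adjusted Rand index is a standard way of scoring the agreement between two clusterings of the same objects. It originates in the index of \cite{R71}, the fraction of object pairs that the two clusterings treat alike, which \cite{HA85} recentred and rescaled so that agreement by chance scores zero and perfect agreement scores one. See \cite{M16} for a review of this and related criteria.

Two kinds of extremal problem have been studied for this index. In the first, the number of objects in every cluster is prescribed. \cite{M92}, \cite{BS08} and \cite{SHB15} gave algorithms for maximizing agreement in that setting, and \cite{Ch21b} found both extremes for $2\times2$ tables.

In the second, only the numbers of clusters, $r$ and $s$, are prescribed, and one asks how low the ARI can be. The answer gives a scale on which to read negative values. It is also the constant needed to bring the dissimilarity ${\rm ARD}=1-\ARI$ of \cite{Ch21a} into $[0,1]$; \cite{CDGH06} treated the analogous question for the transfer distance. The closest work to ours is that of \cite{CR23}. Their Theorem 1 asserts that the minimum is attained with $r+s-1$ objects, by a contingency table made of a row of ones and a column of ones. We know of no later improvement or correction of that statement.

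The statement is, however, false for almost all $r$ and $s$. For $r=2$ and $s=3$ it gives $-1/3$, whereas the $2\times3$ table of ones has $\ARI=-4/11$. For $r=2$ and $s\to\infty$ it gives a value tending to zero, whereas the true minimum never exceeds $-1/6$. The argument for it (we refer to the arXiv version) optimizes the four pair counts that define the ARI one at a time, although they cannot be varied independently.

This paper solves the problem for all $r$ and $s$. Except in two cases, the extremal table keeps the shape proposed by \cite{CR23}, with a single row and a single column occupied, but the entries of that column must be allowed to exceed one. Section \ref{sec:not} states the result and three consequences, Section \ref{sec:ex} revisits the examples of \cite{CR23}, and Section \ref{sec:proofs} contains the proofs, none of which relies on a computer search.

\section{Notation and main result}\label{sec:not}

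The size of a clustering is its number of clusters. Two clusterings of $n$ objects, of sizes $r$ and $s$, are described by the $r\times s$ table $\bN=(n_{ij})$, where $n_{ij}$ counts the objects in the $i$th cluster of the first and the $j$th cluster of the second. Thus a \emph{table} is a matrix of non-negative integers whose row totals $n_{i+}$ and column totals $n_{+j}$ are all positive.

Of the $N=\binom n2$ object pairs, let $a$ share a cell, $b$ share only a row, $c$ share only a column, and $d$ share neither. Then
$$a=\sum_{i,j}\binom{n_{ij}}2,\qquad P:=a+b=\sum_i\binom{n_{i+}}2,\qquad Q:=a+c=\sum_j\binom{n_{+j}}2,$$
and, whenever the denominator is not zero,
\begin{equation}\label{eq:ari}
\ARI=1-\frac{N(b+c)}{(a+b)(b+d)+(a+c)(c+d)}
\end{equation}
\citep{Ch21a}. The index is invariant under transposition, and it vanishes if exactly one of the sizes is 1. We therefore assume throughout that $2\le r\le s$, and write $M(r,s)$ for the infimum of the ARI over all $r\times s$ tables, with any number of objects.

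Call a table a \emph{hook} if $n_{ij}=0$ for all $i,j\ge2$. For integers $m\ge1$ and $y\ge r-1$, consider the $r\times s$ hook
$$\bH(m,y)=\begin{pmatrix}m&1&\cdots&1\\ y_2&0&\cdots&0\\ \vdots&\vdots&&\vdots\\ y_r&0&\cdots&0\end{pmatrix},$$
where $y_2\ge\dots\ge y_r$ add up to $y$ and differ by at most one. Then $\sum_iy_i(y_i-1)=E_{r-1}(y)$, where
\begin{equation}\label{eq:E}
E_k(y)=2\ell y-k\ell(\ell+1)\qquad\text{for }k\ell\le y\le k(\ell+1),\quad \ell=0,1,2,\dots
\end{equation}
With $x=s-1$, $n=m+x+y$ and $E=E_{r-1}(y)$, the ARI of $\bH(m,y)$ is
$$A(m,y)=1-\frac{n(n-1)\{x^2+y^2+(2m-1)(x+y)-E\}}{x(2n-x-1)\{(m+x)(m+x-1)+E\}+(m+y)(m+y-1)\{y(2n-y-1)-E\}}.$$

\begin{theorem}\label{thm1}
Let $2\le r\le s$. If $(r,s)$ is neither $(2,3)$ nor $(2,4)$, then the minimum ARI over all pairs of clusterings of sizes $r$ and $s$ is attained by one of the tables $\bH(m,y)$, and
$$M(r,s)=\min\big\{A(m,y)\colon m,y\in\mathbb Z,\ m\ge1,\ y\ge r-1,\ m+y<10(s-1)\big\}.$$
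In the two remaining cases the minimum is attained by the table with all entries equal to one, and $M(2,3)=-4/11$, $M(2,4)=-3/11$.
\end{theorem}

For unequal sizes we do not have a closed expression for the best $(m,y)$, which is found by comparing $O(s^2)$ explicit rational numbers. For equal sizes no comparison is needed.

\begin{corollary}\label{cor1}
Let $x=r-1$ and $m=\max\big\{1,\big\lceil(\sqrt{3x^2-2}-x)/2\big\rceil\big\}$. Then $M(r,r)$ is attained by $\bH(m,x)$, and
$$M(r,r)=1-\Psi(m,x),\qquad\text{where}\quad \Psi(m,x)=\frac{(2x+m)(2x+m-1)(x+2m-1)}{(x+m)(x+m-1)(3x+2m-1)}.$$
\end{corollary}

The value stated in \citet[Theorem 1]{CR23} is $A(1,r-1)$. The next result says exactly when it is the minimum.

\begin{corollary}\label{cor2}
$M(r,s)=A(1,r-1)$ if and only if $(r,s)$ is $(2,2)$, $(3,3)$, $(3,4)$ or $(4,4)$.
\end{corollary}

For large sizes, $A(1,r-1)$ has limits between $-1/3$ and $0$ that depend on $s/r$. The true minimum has a single limit.

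\begin{corollary}\label{cor3}
For all $2\le r\le s$,
$$10-6\sqrt3-\frac{6\sqrt3-9}{(r+s-1)(r+s-3)}\le M(r,s)\le-\frac16,$$
and $M(r,s)\to10-6\sqrt3$ as $r\to\infty$, uniformly in $s\ge r$.
\end{corollary}

The lower bound exceeds $-1/2$ when $r+s\ge6$, while $M(2,3)=-4/11$ and $M(2,2)=-1/2$. So the inequality $\ARI\ge-1/2$, which \cite{CR23} deduced from their formula, remains true, and equality requires $r=s=2$.

\section{Examples}\label{sec:ex}

\subsection{A synthetic data example}

\cite{CR23} assessed a $5\times5$ table of \cite{St04}, with $\ARI\simeq-0.164$, against the supposed minimum $-5/13$. Corollary \ref{cor1} gives $m=2$ and $M(5,5)=-2/5$, attained by the first of the tables
$$\begin{pmatrix}2&1&1&1&1\\1&0&0&0&0\\1&0&0&0&0\\1&0&0&0&0\\1&0&0&0&0\end{pmatrix},\qquad
\begin{pmatrix}6&1&1&1&1&1\\3&0&0&0&0&0\end{pmatrix}.$$
It has $(a,b,c,d)=(1,14,14,16)$. The second object in the corner creates one pair on which the clusterings agree, but eight on which they disagree.

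The discrepancy is larger for unequal sizes. The second table has $(a,b,c,d)=(18,40,18,15)$ and $\ARI\simeq-0.206$, more than twice the value $A(1,1)=-5/51\simeq-0.098$ previously stated for $r=2$, $s=6$.

\subsection{A real data example}

\cite{CR23} also normalized the results of \cite{FBM14} on the yeast data, whose reference partition has two classes. The normalized dissimilarity is $(1-\ARI)/\{1-M(r,s)\}$. For the fit with two clusters and $\ARI=0.81$ it remains $0.13$. For the fit with three clusters and $\ARI=0.56$ the denominator is $15/11$ instead of $4/3$, which changes the value from $0.33$ to $0.32$. Their comparison of the two fits is therefore unaffected.

\section{Proofs}\label{sec:proofs}

Tables with $b+c=0$ describe identical clusterings and are irrelevant to the minimum. For any other table put
$$\tau=\frac{bc-ad}{N(b+c)}\le\frac14 .$$
By (\ref{eq:ari}), $1-\ARI=1/(1-2\tau)$, so the task is to maximize $\tau$. When $\tau>0$ we also use $\kappa=1/\tau-2=-2/\ARI$, and we note that
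\begin{equation}\label{eq:harm}
\tau N\le\frac{bc}{b+c}<\min\{b,c\}.
\end{equation}
The \emph{candidates} are all the tables $\bH(m,y)$, together with the table of ones if $(r,s)$ is $(2,3)$ or $(2,4)$. Let $\tau^*$ be the supremum of $\tau$ over the candidates.

Lemma \ref{lem:bench} bounds $\tau^*$ from below. Lemmas \ref{lem:struct} and \ref{lem:hook} show that if any table beats the candidates, then a hook does. Lemmas \ref{lem:gain} and \ref{lem:scale} show that no hook does.

Two elementary facts will be used repeatedly. First, for integers $n$ and $j$,
\begin{equation}\label{eq:int}
n(n-1)-(4j-2)(n-j)=(n-2j)(n-2j+1)\ge0.
\end{equation}
Second, (\ref{eq:E}) defines a continuous function of real $y>0$. On each piece, $E_k(y)\le\ell y\le y^2/k$, and $E_k(y)/y^2$ has derivative $2\ell\{k(\ell+1)-y\}/y^3\ge0$. So $E_k(y)/y^2$ is non-decreasing. For integer $y$, $E_k(y)$ is the least value of $\sum y_i(y_i-1)$ over all ways of splitting $y$ objects into $k$ groups. Comparison with a uniformly random split then gives $E_k(y)\le y(y-1)/k$.

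\begin{lemma}\label{lem:bench}
For each $(r,s)$ there is a positive number $\kappa_0\le\min\{12,8r/(r-1)\}$ such that $\tau^*\ge1/(\kappa_0+2)$ and, for $0<\kappa<\kappa_0$,
\begin{align}
(r+s+1)\{rs+(r+s-2)\kappa\}&>(r-1)(s-1)\kappa(\kappa+2),\tag{A}\\
(4s+2)(\kappa+r)&>r\kappa(\kappa+2).\tag{B}
\end{align}
Unless $r=s$ or $(r,s)\in\mathcal E=\{(2,3),(2,4),(2,5),(3,4),(3,5),(4,5)\}$, also
\begin{equation}
(4s-2)(\kappa+r-1)>r\kappa(\kappa+2).\tag{C}
\end{equation}
Moreover, $\tau^*\ge1/14$ always, $\tau^*\ge2/15$ if $s=3$, and $\tau^*\ge3/28$ if $s=4$.
\end{lemma}

\begin{proof}
After division by $\kappa(\kappa+2)$, the three left-hand sides are strictly decreasing in $\kappa$. So it suffices to check the non-strict inequalities at $\kappa_0$, and that is what (A)--(C) mean within this proof. Note that (C) implies (B).

Inequality (A) holds for all sizes if $\kappa_0\le6.2$. Indeed, put $\sigma=r+s-2$ and $\pi=(r-1)(s-1)\in[0,\sigma^2/4]$. At $\kappa=6.2$ the difference of the two sides is $(\sigma+3)(\pi+7.2\sigma+1)-50.84\pi$. This is affine in $\pi$ and positive at $\pi=0$. At $\pi=\sigma^2/4$ it equals $3+\sigma(\sigma-9.04)(\sigma-10)/4$, which is positive for every integer $\sigma\ge0$.

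\emph{Equal sizes.} The table $\bH(1,r-1)$ has $\kappa=6-4/r$, which we take as $\kappa_0$. Then (B) becomes $4r^3-22r^2+52r-24\ge0$. This polynomial is increasing, and is positive at $r=2$.

\emph{Small unequal sizes.} Table \ref{tab} gives a candidate and a value of $\kappa_0$ for twenty pairs. For each of them, (A) and (C), or (A) and (B) for the pairs in $\mathcal E$, follow by substitution. The claims for $s=3$ and $s=4$ follow from the values of $\kappa_0$ given so far.

\begin{table}[t]
\centering\small
\begin{tabular}{ccccc|ccccc}
$(r,s)$&$(m,y)$&$(a,b,c,d)$&$\kappa$&$\kappa_0$&$(r,s)$&$(m,y)$&$(a,b,c,d)$&$\kappa$&$\kappa_0$\\\hline
(2,3)&ones&(0,6,3,6)&5.5&5.5&(3,9)&(6,6)&(21,76,45,48)&7.53&8\\
(2,4)&ones&(0,12,4,12)&22/3&22/3&(4,5)&(2,3)&(1,14,9,12)&5.26&5.3\\
(2,5)&(4,2)&(7,22,8,8)&9.25&9.25&(4,6)&(2,3)&(1,20,9,15)&5.91&6\\
(2,6)&(6,3)&(18,40,18,15)&9.73&10&(4,7)&(4,6)&(9,39,36,36)&6.33&6.5\\
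(2,7)&(6,3)&(18,51,18,18)&10.20&11&(5,6)&(2,4)&(1,20,14,20)&5.19&5.5\\
(3,4)&(1,2)&(0,6,3,6)&5.5&5.5&(5,7)&(2,4)&(1,27,14,24)&5.64&6.2\\
(3,5)&(2,2)&(1,14,5,8)&6.58&7&(5,8)&(3,4)&(3,42,18,28)&6.13&6.2\\
(3,6)&(4,4)&(8,30,20,20)&6.86&7&(5,9)&(5,8)&(14,68,64,64)&6.02&6.2\\
(3,7)&(4,4)&(8,39,20,24)&7.13&7.5&(5,10)&(5,8)&(14,81,64,72)&6.02&6.2\\
(3,8)&(4,4)&(8,49,20,28)&7.58&8&(6,7)&(2,5)&(1,27,20,30)&5.19&5.5
\end{tabular}
\caption{Candidates with $\kappa\le\kappa_0$, not claimed to be optimal. The values of $\kappa$ are rounded, except where they equal $\kappa_0$.}\label{tab}
\end{table}

\emph{The case $r=2$, $s\ge8$.} For $r=2$ and $x=s-1$, the table $\bH(m,y)$ has
\begin{equation}\label{eq:r2}
\tau=\frac{2xy(m^2+mx-y^2+y)}{n(n-1)\{x(x-1)+2m(x+y)\}}.
\end{equation}
Choose an integer $y$ with $z=y/x\in[3/5,4/5]$, and let $m=x+y$. Then
$$\tau\ge\frac{z(2+3z)}{2(1+z)^2(3+4z+2z^2)}\ge\frac1{14},$$
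because $-3+4z+8z^2-8z^3-2z^4$ is concave on $[3/5,4/5]$ and positive at both ends. Take $\kappa_0=12$. Then (A) reads $s^2-9s+12\ge0$ and (C) reads $13(4s-2)\ge336$, and both hold.

\emph{All other sizes.} We use $\bH(x,x)$, with $x=s-1$. Writing $E=E_{r-1}(x)$ and $T=\kappa_0+2$, this table has $\tau\ge1/T$ if and only if
\begin{equation}\label{eq:T}
T(7x^2-4x+1)-6(3x-1)^2\ge(E/x)\{(5T-9)x-T+3\}.
\end{equation}
The sizes not yet covered fall into four ranges:
\begin{center}\small
\begin{tabular}{lccl}
Sizes&$\kappa_0$&$E$ is at most&Inequality (\ref{eq:T})\\\hline
$r=3$, $s\ge10$&9&$x(x-1)/2$&$23x^2-8x+5\ge(E/x)(46x-8)$\\
$r=4$, $s\ge14$&8&$x(x-1)/3$&$16x^2-4x+4\ge(E/x)(41x-7)$\\
$r=4$, $8\le s\le13$, or&7&$x^2/4$&$9x^2+3\ge(E/x)(36x-6)$\\
\quad $r\ge5$, $s\ge\max\{2r,11\}$\\
$r\ge6$, $\max\{r+1,8\}\le s<2r$&6.2&$x^2/10$&$3.4x^2+3.2x+2.2\ge(E/x)(32x-5.2)$
\end{tabular}
\end{center}
The bounds on $E$ follow from the properties of $E_k$ above, with $E_3(12)=36$ and $E_k(2k)=2k$. In each range they imply (\ref{eq:T}).

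In the first three ranges, (C) holds because $r\ge3$ and $4s-2\ge r\kappa_0$. In the fourth it follows from $4r^2-24.04r+31.2\ge0$ if $s\ge r+2$, and from $4r^2-28.04r+10.4\ge0$ if $s=r+1$, when $r\ge7$. In the first two ranges (A) reads $(4s-39)(s-2)\ge0$ and $3s^2-41s+80\ge0$, which hold. In the third, with $j=s-2r\ge0$, it reads
$$(6r^3-61r^2+168r-77)+(5r^2-20r+56)j+(r+7)j^2\ge0.$$
The first bracket is positive for $r=4$ and $r\ge6$, and the second is always positive. For $r=5$ they equal $-12$ and $81$, and $j\ge1$. In the fourth range (A) was proved above.
\end{proof}

Next we study optimal tables with a fixed number $n\ge r+s$ of objects. Let $t$ be the largest value of $\tau$ among them, and suppose that $t>0$. On these tables the function
$$F=bc-ad-tN(b+c)=(P-tN)(Q-tN)-(1-2t)Na-t^2N^2$$
is non-positive, and vanishes exactly at the maximizers of $\tau$. Choose a maximizer $\bN$ with the largest value of $P+Q$, and order its rows and columns by decreasing totals. We call such a table \emph{extremal}. The numbers
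$$u=Q-tN,\qquad v=P-tN,\qquad w=(1-2t)N,\qquad\gamma=w/v,\qquad\gamma'=w/u$$
are positive by (\ref{eq:harm}). Passing from $\bN$ to any other $r\times s$ table with $n$ objects gives
\begin{equation}\label{eq:move}
u\,\Delta P+v\,\Delta Q+\Delta P\,\Delta Q\le w\,\Delta a,\qquad\text{strictly if }\Delta P+\Delta Q>0.
\end{equation}

Write $|\bx|$ for the sum of the entries of a vector, $\one_I$ for the indicator vector of a set $I$, $\be_i=\one_{\{i\}}$, and $\one$ for the vector of ones. Suppose that two columns $\bx,\by$ are replaced by $\bz$ and $\bx+\by-\bz$, both non-zero vectors of non-negative integers. Then $\Delta P=0$, $\Delta Q=(|\bx|-|\bz|)(|\by|-|\bz|)$ and $\Delta a=\langle\bx-\bz,\by-\bz\rangle$. Hence
\begin{equation}\label{eq:exch}
(|\bx|-|\bz|)(|\by|-|\bz|)\le\gamma\langle\bx-\bz,\by-\bz\rangle,\qquad\text{strictly if the left side is positive.}
\end{equation}
The same holds for rows, with $\gamma'$ in place of $\gamma$. Call a table \emph{monotone} if its entries are non-increasing along every row and column. Its first row and column then contain no zeros.

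\begin{lemma}\label{lem:struct}
An extremal table is monotone. If it has $n_{22}\ge1$, then $n_{11}\le n_{r1}+n_{1s}+1$, and equality implies $n_{2+}\ge\min\{3,s\}$.
\end{lemma}

\begin{proof}
If two columns satisfy $|\bx|\ge|\by|\ge2$ and $y_i>x_i$, then $\bz=\by-\be_i$ violates (\ref{eq:exch}). So a column with total at least two is entrywise dominated by every column with equal or larger total, and likewise for rows.

At most $r-1$ rows and $s-1$ columns have total one. As $n\ge r+s$, at least two objects lie in no such row or column. Choose one of them, in a cell $(i,j)$, so that either $(i,j)\ne(1,1)$ or $n_{11}\ge2$. Domination gives $n_{11}\ge n_{1j}\ge n_{ij}\ge1$. Suppose that another object, in cell $(i',j')$, is alone in both its row and its column. Moving these two objects to $(1,j')$ and $(i',1)$ gives $\Delta P\ge0$, $\Delta Q\ge0$ and $\Delta a\le0$, not all zero, contrary to (\ref{eq:move}).

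Thus the object of a column with total one lies in a row with total at least two, and by domination that row is the first. Symmetrically, the object of a row with total one lies in the first column. So every column after the first meets a row with total at least two, and therefore has a positive first entry. Hence the columns with total one, which equal $\be_1$, are dominated by all the others. The same holds for rows, and the table is monotone.

We claim next that, for $1<j<s$,
\begin{equation}\label{eq:three}
n_{ij}>n_{is}\quad\Longrightarrow\quad n_{ij}=n_{is}+1\ \text{ and }\ n_{i1}-n_{is}=\max_l\,(n_{l1}-n_{ls}).
\end{equation}
Write columns $1$, $j$ and $s$ as $\bz_0+\bx'$, $\bz_0+\by'$ and $\bz_0$, where $\bx'\ge\by'\ge0$, and assume $\by'\ne0$. Let $L\ge1$ be the largest entry of $\bx'$, and $I$ the set where it is attained. Applying (\ref{eq:exch}) to columns $1$ and $s$ with $\bz=\bz_0+\one_I$ gives $|\bx'|-|I|\ge\gamma(L-1)$. Let $\bz'$ be the entrywise minimum of $\by'$ and $\one_I$. Wherever $\by'-\bz'$ is positive, $\bx'-\bz'$ is at most $L-1$. Therefore
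$$\gamma\langle\bx'-\bz',\by'-\bz'\rangle\le\gamma(L-1)(|\by'|-|\bz'|)\le(|\bx'|-|\bz'|)(|\by'|-|\bz'|).$$
Unless $\by'=\bz'$, this contradicts the strict form of (\ref{eq:exch}) for columns $1$ and $j$ with $\bz=\bz_0+\bz'$. So $\by'\le\one_I$, which is (\ref{eq:three}). The transposed statement holds too.

Finally, suppose that $n_{22}\ge1$, and put $m=n_{11}$, $g=n_{r1}$, $h=n_{1s}$. There are three possibilities.
\begin{itemize}
\item If $n_{rs}\ge1$, then $n_{2+}\ge s$. Moving one object from each of $(1,1)$ and $(r,s)$ to $(1,s)$ and $(r,1)$ preserves the marginals. So $\Delta a=g+h-m-n_{rs}+2\ge0$, and $m\le g+h+1$.
\item If $n_{2s}>n_{rs}=0$, the transpose of (\ref{eq:three}) gives $m-g\le h$.
\item If $n_{2s}=0$, then (\ref{eq:three}) gives $m-h\le n_{21}$. Also $n_{21}\le g+1$, by the transpose of (\ref{eq:three}), or trivially if $r=2$. So $m\le g+h+1$, and equality forces $n_{21}\ge2$ and $n_{2+}\ge3$.\qedhere
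\end{itemize}
\end{proof}

\begin{lemma}\label{lem:hook}
An extremal table with $t>\tau^*$ is a hook.
\end{lemma}

\begin{proof}
Suppose not, so that $n_{22}\ge1$, and keep the notation $m,g,h$. Since $\kappa=1/t-2<\kappa_0$, the inequalities of Lemma \ref{lem:bench} apply. From $w=\kappa tN$ and $F=0$ we get
\begin{equation}\label{eq:par}
\frac Pw=\frac1\gamma+\frac1\kappa,\qquad\frac Qw=\frac1{\gamma'}+\frac1\kappa,\qquad\frac aw=\frac1{\gamma\gamma'}-\frac1{\kappa^2},\qquad\frac Nw=1+\frac2\kappa.
\end{equation}
In particular, $Q-\gamma a=N(\kappa+\gamma)/\{\kappa(\kappa+2)\}$. On the other hand, a column $\bx$ contributes to $2(Q-ra)$ the amount
$$(r-1)|\bx|-\sum_{i<l}(x_i-x_l)^2\le(r-1)|\bx|-\sum_l(x_1-x_l)=r(|\bx|-x_1).$$
Summing over the columns and using (\ref{eq:int}),
\begin{equation}\label{eq:Qbound}
Q-ra\le\frac{r(n-n_{1+})}2\le\frac{rN}{4n_{1+}-2}.
\end{equation}
Consequently,
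\begin{equation}\label{eq:key}
(4n_{1+}-2)(\kappa+\gamma)\le r\kappa(\kappa+2)\qquad\text{if }a=0\text{ or }\gamma\ge r.
\end{equation}

\emph{Case 1: $m=1$.} All entries are 0 or 1, so $a=0$, $n_{1+}=s$ and $n_{+1}=r$. Applying (\ref{eq:exch}) to the first two columns with $\bz=\be_1$ gives $\gamma>r-1$. Then (\ref{eq:key}) contradicts (C). For the sizes where (C) is not available, we show directly that $t\le1/(\kappa_0+2)$, which is again a contradiction.

By (\ref{eq:Qbound}) and its transpose, $1/t=N/b+N/c\ge(4r-2)/s+(4s-2)/r$. This equals $\kappa_0+2$ if $r=s$ or $(r,s)=(4,5)$.

For $r=2$, with row totals $s$ and $j$, we have $b=\binom s2+\binom j2$ and $c=j$. As $j$ runs from $2$ to $s$, the values of $\tau$ are $\frac2{15},\frac2{15}$ for $s=3$; $\frac{14}{135},\frac3{28},\frac3{28}$ for $s=4$; and $\frac{22}{273},\frac{39}{448},\frac4{45},\frac4{45}$ for $s=5$. None exceeds $1/(\kappa_0+2)$.

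For $r=3$, with row totals $s\ge j\ge l$ and $j\ge2$, we have $c=j+2l$, $N=b+s(j+l)+jl$ and $tN=bc/(b+c)\le(b+4c)/9$. If $s=4$, then $6N-5(b+4c)=b+4j+6jl-16l\ge0$, so $t\le2/15$. If $s=5$, then $N-(b+4c)=j+jl-3l\ge0$, so $t\le1/9$.

\emph{Case 2: $m\ge2$ and $\gamma>r$.} Now $n_{1+}\ge s+1$, so (\ref{eq:key}) contradicts (B).

\emph{Case 3: $m\ge2$ and $\gamma\le r$.} Put
$$S=r+s,\quad K=\frac{rs}{\kappa^2}+\frac{S-2}\kappa,\quad J=\Big(1+\frac2\kappa\Big)(r-1)(s-1),\quad\xi=\frac r\gamma-1\ge0,\quad\xi'=\frac s{\gamma'}-1.$$
We shall prove that $(S+1)K\le J$, contradicting (A). Expanding
$$\sum_{i,j}\Big(n_{ij}-\frac{n_{i+}}s-\frac{n_{+j}}r+\frac n{rs}\Big)^2\ge0$$
gives $rsa-rP-sQ+N\ge-N(r-1)(s-1)/(n-1)$. By (\ref{eq:par}), this says that
\begin{equation}\label{eq:star}
K\le\xi\xi'+J/(n-1).
\end{equation}

Let $g'=m-1$ if the first column $\bx$ is constant, and $g'=g$ otherwise. Then $g'\ge1$, and $\bz=\bx-g'\one$ is non-negative and non-zero. With the second column as $\by$, inequality (\ref{eq:exch}) would give $r<\gamma$ if $|\by|>|\bz|$. Hence $|\by|\le|\bz|$, that is,
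$$n_{+1}-n_{+2}\ge rg'.$$
It follows that $n\ge r+2n_{+2}+(s-2)\ge S+2$. If $\xi'\le0$, then (\ref{eq:star}) finishes the proof.

Suppose that $\xi'>0$. Let $h'=m-1$ if the first row is constant, and $h'=h$ otherwise. The transposed argument gives $n_{1+}-n_{2+}\ge sh'$. Moving one object from $(2,2)$ to $(1,1)$ therefore has $\Delta P\ge sh'+1$, $\Delta Q\ge rg'+1$ and $\Delta a\le m$. By (\ref{eq:move}),
$$m>(1+\xi)(g'+1/r)+(1+\xi')(h'+1/s)\ge g'+h'+\xi+\xi'+1/r+1/s.$$
In particular neither $g'$ nor $h'$ equals $m-1$, so $g'=g$ and $h'=h$. Lemma \ref{lem:struct} now forces $m=g+h+1$, and so
$$0<\xi+\xi'<\eta:=1-1/r-1/s.$$
Thus $s\ge3$, the same lemma gives $n_{2+}\ge3$, and $n\ge s+2n_{2+}+(r-2)\ge S+4$. By (\ref{eq:star}), $K\le\eta^2/4+J/(S+3)$. Finally, $\kappa\le8r/(r-1)$ and $(S+3)\eta\le(S+3)(1-4/S)<S-1$ imply
$$8K\ge(1-1/r)(S-2)\ge(1-1/r)(1-1/s)(S-1)\ge(S+3)\eta^2.$$
So $(S+3)K\le2K+J$, as required.
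\end{proof}

We turn to hooks. Let the first row be $(m,x_2,\dots,x_s)$ and the first column $(m,y_2,\dots,y_r)$. Put $x=\sum x_j$, $y=\sum y_i$, $D=\sum x_j(x_j-1)$ and $E=\sum y_i(y_i-1)$. Then $n=m+x+y$ and
\begin{equation}\label{eq:hook}
\begin{aligned}
2a&=m(m-1)+D+E,&\qquad 2b&=x(x+2m-1)-D,\\
2c&=y(y+2m-1)-E,& d&=xy.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:gain}
In a hook with $\tau=t\ge1/14$, both $(c+d)/N$ and $(b+d)/N$ are at least $11t/4$.
\end{lemma}

\begin{proof}
Put $\bar p=(c+d)/N$, $\bar q=(b+d)/N$ and $\zeta=\sqrt{Q/N}$, so that $\bar q=1-\zeta^2$. The equation $\tau=t$ is equivalent to $\bar p\bar q-t(\bar p+\bar q)=(1-2t)d/N$. Since $Q\ge\binom{n-x}2$, we have $\zeta\ge1-x/(n-1)$, and (\ref{eq:hook}) gives
$$\frac d{c+d}\ge\frac{2x}{2n-y-1}\ge\frac x{n-1}\ge1-\zeta.$$
Hence $t\bar q/\bar p\le\bar q-t-(1-2t)(1-\zeta)$. The right side is at most $4\bar q/11$ if and only if
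$$7\zeta^2-11(1-2t)\zeta+4-11t\ge0.$$
This holds because the discriminant, $484t^2-176t+9$, is negative on $[1/14,1/4]$. So $\bar p\ge11t/4$. The other bound follows by transposition.
\end{proof}

The last lemma shrinks a hook until the entries $x_j$ can all be made equal to one, and then rounds the other parameters. For fixed $t>0$, use (\ref{eq:hook}) to regard
$$G=\frac{2(bc-ad)}N-2t(b+c)$$
as a function of real $m,x,y\ge1$, $0\le D\le x^2$ and $0\le E\le y^2$. It has the sign of $\tau-t$, and it is affine in $D$ with slope $t-(c+d)/N$. For $D=0$, substitution gives
\begin{equation}\label{eq:G}
G=2xy+\frac{x(x-1)(y^2-y+E)}{n-1}-\frac{x(x+1)(y^2+y+E)}n-2t(b+c).
\end{equation}
At a point with $D=0$ and $G\ge0$, three operations are available.
\begin{itemize}
\item[(i)] \emph{Lowering $E$} does not decrease $G$, since $G$ is affine in $E$ with slope $t-(b+d)/N$, which is negative by (\ref{eq:harm}).
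\item[(ii)] If $E=0$, \emph{moving $x$ and $y$ towards each other} with their sum fixed does not decrease $G$. Indeed, $xy$ increases, and
$$G=xy\Big\{\frac m{n-1}+\frac{m-1}n+\frac{xy}{n(n-1)}+2t\Big\}-t(x+y)(x+y+2m-1).$$
\item[(iii)] \emph{Shrinking by $\lambda\le1$} replaces $(m-\frac12,x,y,E)$ by $(\lambda(m-\frac12),\lambda x,\lambda y,\lambda^2E)$, provided that this point is in the domain. It multiplies $b,c,d$ by $\lambda^2$ and replaces $a$ by $\lambda^2a-(1-\lambda^2)/8$. So the new value of $G$ is at least $\lambda^2$ times the old one.
\end{itemize}

\begin{lemma}\label{lem:scale}
If $s\ge3$, every monotone $r\times s$ hook with $\tau\ge\tau^*$ has $x_2=\dots=x_s=1$.
\end{lemma}

\begin{proof}
Suppose that such a hook has $x\ge s$, and let $t$ be its value of $\tau$, so that $G=0$. We shall find a candidate with $G>0$, which is impossible since $t\ge\tau^*$.

\emph{The gain from removing $D$.} Put $\theta=(c+d)/N-t$, evaluated at this hook. By (\ref{eq:harm}) and Lemma \ref{lem:gain}, $\theta>d/N$ and $\theta\ge7t/4$. Setting $D=0$ raises $G$ to $\theta D$. Let $\lambda_0=(s-1)/x$. Monotonicity of the hook gives $\lambda_0m\ge1$. As $D\ge E_{s-1}(x)$ and $E_{s-1}(x)/x^2\ge E_{s-1}(s)/s^2=2/s^2$,
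$$\lambda_0^2\theta D\ge G_0:=2(1-1/s)^2\theta.$$
Furthermore,
\begin{equation}\label{eq:margin}
G_0-\frac\theta3-\frac t4\ge\Big\{\frac72\Big(1-\frac1s\Big)^2-\frac56\Big\}t>\frac1{12},
\end{equation}
because $t\ge2/15$ for $s=3$, $t\ge3/28$ for $s=4$, and $t\ge1/14$ for $s\ge5$. In particular $G_0>1/12+5t/6>1/8$.

\emph{The cost of rounding.} If $f''\ge-L$ on an interval of length one, with $L\ge0$, then moving from any point to the better endpoint lowers $f$ by at most $L/8$. We bound two second derivatives at a general point with $D=0$ and $x\ge2$. By (\ref{eq:G}),
\begin{equation}\label{eq:Gmm}
\frac{\partial^2G}{\partial m^2}\ge-\frac{4x(y^2+xy+E)}{n^3}\ge-\frac{4xy}{n^2}\ge-1\qquad\text{if }E\le my.
\end{equation}
Next let $E=E_{r-1}(y)$, with $y$ varying between two consecutive integers, where $E$ is affine and non-decreasing. Write $G=2Pq-2a-2t(b+c)$, where $q=Q/N=(1-x/n)\{1-x/(n-1)\}$ increases with $y$. Then $d^2G/dy^2\ge2Pq''-2t$. With $z=x/(n-1)$ and $\rho=1-1/n\ge3/4$,
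$$(n-1)^2q''=2(\rho+\rho^2+\rho^3)z^2-2(1+\rho^3)z\ge-\frac{(1+\rho^3)^2}{2(\rho+\rho^2+\rho^3)}\ge-\frac23,$$
since $4(\rho+\rho^2+\rho^3)-3(1+\rho^3)^2\ge(1-\rho)(5\rho^2+\rho-3)\ge0$. Also $2P\le(m+x)(m+x-1)+y^2\le(n-1)^2$. So $d^2G/dy^2\ge-2/3-2t$, and rounding $y$ costs at most $1/12+t/4$.

We now return to the given hook, with $D$ set to zero, and distinguish two cases.

\emph{Case 1: $\lambda_0y<r-1$.} Then $x/y>(s-1)/(r-1)\ge1$. Lower $E$ to zero, move $x$ and $y$ towards each other until their ratio is $(s-1)/(r-1)$, and shrink by $\lambda=(r+s-2)/(x+y)\in[\lambda_0,1]$. We reach a point with parameters $m_1\ge\lambda m\ge1$, $x_1=s-1$, $y_1=r-1$, $D=E=0$, at which $G\ge G_0>1/8$. By (\ref{eq:Gmm}), rounding $m_1$ gives a candidate with $G>0$.

\emph{Case 2: $\lambda_0y\ge r-1$.} Shrink by $\lambda_0$, obtaining $m_1\ge\lambda_0m\ge1$, $x_1=s-1$ and $y_1=\lambda_0y$. Then lower the last parameter to $E_1=E_{r-1}(y_1)\le\lambda_0^2E_{r-1}(y)\le\lambda_0^2E$. At this point $G\ge G_0$.

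The integer $\ell=\lceil y_1/(r-1)\rceil-1$ is less than $m_1$, because $y\le(r-1)m$. So $E_1\le\ell y_1\le\lfloor m_1\rfloor y_1$, and (\ref{eq:Gmm}) applies between $\lfloor m_1\rfloor$ and $\lfloor m_1\rfloor+1$. Put $n_0=\lfloor m_1\rfloor+x_1+y_1\ge4$. Then $\lambda_0(n-\frac12)<n_0+\frac12\le9n_0/8$, so rounding $m_1$ costs at most
$$\frac{x_1y_1}{2n_0^2}\le\frac{81}{128}\,\frac{xy}{(n-\frac12)^2}\le\frac{81}{256}\,\frac dN<\frac\theta3,$$
where $x,y,n,d,N$ refer to the original hook. Rounding $y_1$ afterwards gives a candidate with $G\ge G_0-\theta/3-t/4-1/12$, which is positive by (\ref{eq:margin}).
\end{proof}

The theorem follows by combining these lemmas.

\begin{proof}[Proof of Theorem \ref{thm1}]
We first show that no table has $\tau>\tau^*$. For fixed $n$, the number $P$ is largest when all rows but one have total one, and similarly for $Q$ \citep[Lemma 1]{CR23}. So $b\le\binom{n-r+1}2$ and $c\le\binom{n-s+1}2$. After division by $N$, both bounds are non-decreasing in $n$. By (\ref{eq:harm}), no table with $n\le r+s-1$ has a larger $\tau$ than $\bH(1,r-1)$.

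If a table with $n\ge r+s$ has $\tau>\tau^*$, then so does a monotone hook, by Lemmas \ref{lem:struct} and \ref{lem:hook}. If $s\ge3$, this hook has $x=s-1$ and $D=0$ by Lemma \ref{lem:scale}. Lowering $E$ to $E_{r-1}(y)$ produces a candidate with $\tau>\tau^*$, which is absurd. If $r=s=2$, then $b=mx$, $c=my$ and $a\ge\binom m2$, so
$$\tau\le\frac{xy(m+1)}{(x+y)n(n-1)}\le\frac{(n+1)^2}{16n(n-1)}\le\frac16,$$
and $1/6$ is the value at $\bH(1,1)$. Hence $\tau^*$ is the supremum over all tables.

If $\bH(m,y)$ has $\tau\ge1/14$, then Lemma \ref{lem:gain} gives
$$\frac{11}{56}\le\frac{b+d}N=\frac{x(2n-x-1)}{n(n-1)}\le\frac{2x}n,$$
so that $m+y=n-x<10(s-1)$. Since $\tau^*\ge1/14$, with a candidate witnessing this bound, the supremum is attained. This proves the theorem for the non-exceptional sizes.

For $(2,3)$ and $(2,4)$, the tables of ones have $\tau=2/15$ and $\tau=3/28$. It remains to see that no $\bH(m,y)$ does better. By (\ref{eq:r2}) and (\ref{eq:int}),
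$$\tau\le\frac{xy(n-y)}{(x+y)n(n-1)}\le\frac{xy}{(x+y)(4y-2)},$$
which suffices for $x=2$, $y\ge3$ and for $x=3$, $y\ge5$. For the six other pairs $(x,y)$, clearing denominators in (\ref{eq:r2}) reduces the claim to the positivity of the following cubics at all integers $m\ge1$, which is immediate:
\begin{align*}
(2,1)&\colon\ 3m^3+m^2-7m+6,&(2,2)&\colon\ 4m^3-m^2-5m+72,\\
(3,1)&\colon\ 4m^3+3m^2-15m+36,&(3,2)&\colon\ 5m^3-8m^2-41m+172,\\
(3,3)&\colon\ 6m^3-15m^2-39m+594,&(3,4)&\colon\ 7m^3-18m^2-3m+1470.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
The case $r=2$ was settled in the previous proof. Let $r=s\ge3$ and let $\bH(m,y)$ be optimal. It is monotone: if $y_2>m$, exchanging these two entries would increase $P$ while preserving $Q$ and $a$, and so would increase $\tau$. Lemma \ref{lem:scale}, applied to its transpose, gives $y=r-1=x$. By (\ref{eq:ari}), $A(m,x)=1-\Psi(m,x)$. With $U=(2x+m)(x+m)-1$ and $V=(x+2m)(3x+2m)-1$,
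$$\frac{\Psi(m+1,x)}{\Psi(m,x)}=\frac{(U-x)(V+2x)}{(U+x)(V-2x)}.$$
This exceeds one if and only if $2U>V$, that is, $(2m+x)^2<3x^2-2$. So $\Psi$ is maximized at the first $m\ge1$ for which this inequality fails.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor2}]
Let $S=r+s$. The values of $1/\tau$ at $\bH(1,r-1)$ and $\bH(2,r-1)$ are
$$\frac{(S-1)(S-2)(r^2+s^2-S)}{(r-1)(s-1)rs}\qquad\text{and}\qquad\frac{S(S-1)(r^2+s^2+S-4)}{(r-1)(s-1)(rs+2S)}.$$
The first minus the second has the sign of
$$S^2(S-2)(S-8)+(6S^2-14S)(s-r)^2+(s-r)^4.$$
This is positive for $(2,4)$, for $(2,5)$, and whenever $S\ge8$, except at $(4,4)$. For $(2,3)$ we have $-4/11<-1/3$. Only the four listed pairs remain, and Corollary \ref{cor1} gives $m=1$ for the three with $r=s$.

For $(3,4)$ we must show that every $\bH(m,y)$ has $\tau\le2/15$. By (i) we may lower $E_2(y)$ to $y^2/2-y$. Then $8N(b+c)-60(bc-ad)$ equals
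$$(4y+12)m^3+(9y^2-46y+72)m^2+(6y^3-8y^2-162y+132)m+(y+2)(y+3)(y^2+12)+45y^2(y-3).$$
For $y=2$ this is $4(m-1)(5m^2+9m-35)$, which is non-negative for integers $m\ge1$. For integers $y\ge3$ each coefficient is at least its value at $y=3$, and $24m^3+15m^2-264m+630>0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor3}]
The upper bound restates $\tau^*\ge1/14$. For $z\ge0$ let
$$\psi(z)=\frac{(2+z)^2(1+2z)}{(1+z)^2(3+2z)}.$$
Its derivative has the sign of $1-2z-2z^2$, so its maximum is $\psi(z_0)=6\sqrt3-9$, at $z_0=(\sqrt3-1)/2$.

The lower bound is clear for the two exceptional sizes. Otherwise, start from an optimal $\bH(m,y)$ and use (i) and (ii) to set $E=0$ and replace both $x$ and $y$ by their mean $\bar x\ge(r+s-2)/2$. With $z=(m-\frac12)/\bar x$ and $\varepsilon=1/(4\bar x^2)\le(r+s-2)^{-2}$, this gives
$$1-M(r,s)\le\Psi(m,\bar x)=\frac{\{(2+z)^2-\varepsilon\}(1+2z)}{\{(1+z)^2-\varepsilon\}(3+2z)}\le\frac{6\sqrt3-9}{1-\varepsilon},$$
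which implies the stated bound. Finally, take $y=x=s-1$ and $m=\lceil z_0x\rceil$. Both $|m/x-z_0|$ and $E_{r-1}(x)/x^2$ are at most $1/(r-1)$. Hence $A(m,x)\to1-\psi(z_0)=10-6\sqrt3$ as $r\to\infty$, uniformly in $s\ge r$.
\end{proof}

\end{document}
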